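# The Price of Avoiding Negative Transfer: Tight Bounds for Zero-Shot Transfer Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic zero-shot transfer (Zhang et al., 2025) builds a policy from source domains within distance $\Gamma$ of an unseen target. Its lower bound on the target value never falls when a source is added, but the target value itself can. We determine the cost of forbidding this. Let $H=1/(1-\gamma)$. For any fixed number of actions and small $\Gamma$, the best sub-optimality gap that is independent of the number of states rises from $\Theta(\Gamma H^2)$ to $\Theta(\Gamma H^4)$. The lower bound covers every rule that returns a stationary policy, even with full knowledge of the sources. The upper bound is attained by a distributed algorithm that exchanges only Q-tables. Its policies have to be stochastic: with deterministic policies, the gap can be of order $\min\{H,SA\Gamma H^2\}$ for $S$ states and $A$ actions.

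## 1. Introduction

Zero-shot transfer reinforcement learning (RL) chooses a policy for a target domain using only related source domains. With several sources, a main concern is **negative transfer**: using more sources may give a worse policy than using fewer.

Zhang et al. (2025) address this through pessimism. Their algorithm MDTL-Max takes the maximum of the sources' robust Bellman operators. The resulting proxy is a lower bound on the target value, and it can only grow as sources are added. However, a better lower bound can come with a worse policy. We therefore ask how far their guarantee can be strengthened:

> ***Can the true target value be made monotone in the set of sources, and at what cost?***

Our contributions are the following.

**A barrier for greedy policies.** One additional source can cost MDTL-Max almost its entire return. A better proxy cannot repair this cheaply. Every monotone rule that returns deterministic policies has worst-case gap $\Omega(\min\{H,SA\Gamma H^2\})$ on a family of tree MDPs.

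**An algorithm with no negative transfer.** We give a distributed algorithm whose true value never decreases when sources are added, at any state and in any compatible target. Its gap is $O(\Gamma H^4\log^2A)$, whatever the number of states or sources.

**A matching lower bound.** Our main result is that no monotone rule guarantees a gap below order $\Gamma H^4$ on all state spaces, for small $\Gamma$. Avoiding negative transfer thus costs exactly two factors of the horizon.

## 2. Preliminaries and Problem Formulation

**Markov decision processes.** All domains share finite state and action spaces of sizes $S$ and $A\ge2$, a reward $r(s,a)\in[0,1]$, and a discount $\gamma\in[1/2,1)$. Policies are stationary and may be stochastic. For a kernel $P$, we write $V^\pi_P$, $Q^\pi_P$ and $V^*_P$ for the usual value functions. Inequalities between them are entrywise.

**Pessimistic proxies.** Fix $\Gamma\in(0,1]$. For a source kernel $P_k$, let $\sigma_k(v)(s,a)$ be the minimum of $\langle q,v\rangle$ over distributions $q$ within total variation $\Gamma$ of $P_k(\cdot|s,a)$. MDTL-Max returns a greedy policy for the solution of
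$$Q=r+\gamma\max_k\sigma_k\big(\max_aQ(\cdot,a)\big).$$
MDTL-Avg replaces the maximum over $k$ by an average.

### 2.1 Problem Formulation

A *source set* $\mathcal K$ is a finite nonempty set of kernels. Its *compatible targets* $\mathcal C(\mathcal K)$ are the kernels within total variation $\Gamma$ of every source at every $(s,a)$.

A *rule* $\Pi$ assigns a policy to each source set that has a compatible target. It may depend on the state and action spaces, $r$, $\gamma$ and $\Gamma$. We place no limit on its computation or communication. Its gap is
$$\operatorname{Gap}(\Pi)=\sup_{\mathcal K}\ \sup_{P_0\in\mathcal C(\mathcal K)}\big\|V^*_{P_0}-V^{\Pi(\mathcal K)}_{P_0}\big\|_\infty .$$

**Definition 2.1.** A rule is *monotone*, or free of negative transfer, if
$$V^{\Pi(\mathcal K')}_{P_0}\ge V^{\Pi(\mathcal K)}_{P_0}\qquad\text{whenever }\mathcal K\subseteq\mathcal K'\text{ and }P_0\in\mathcal C(\mathcal K').$$

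A rule that ignores its sources is monotone, so the question is how small the gap can be. Let $\mathcal G(\Gamma,H,A)$ be the supremum, over finite state spaces and rewards, of the infimum of $\operatorname{Gap}(\Pi)$ over monotone rules.

## 3. Related Work

**Pessimistic transfer:** The model and the question come from Zhang et al. (2025). Awad et al. (2026) tighten uncertainty sets with side information and target samples. Rychener et al. (2024) intersect the sets of several sources in one-stage problems. These works reduce conservatism, but do not make the true value monotone. Cheng (2023) studies when refining an uncertainty set improves the true payoff of a max-min decision maker. We instead optimize over all rules, in a sequential problem.

**Safe policy improvement:** Petrik et al. (2016) seek a policy that dominates one fixed baseline on an uncertainty set, and show that randomization can be necessary. This is the closest guarantee to ours. In Definition 2.1, however, the baselines are the rule's own outputs on all subsets of the sources, and each of them must also be nearly optimal.

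**Monotone learning:** Bousquet et al. (2022) make the expected error of any classification algorithm monotone in the number of i.i.d. samples, at little cost. Our sources are arbitrary and our guarantee holds for every source set.

**Techniques:** Sperner-type arguments appear in distributed computing (Herlihy and Shavit, 1999) and in replicable learning (Dixon et al., 2023). B. Zhang et al. (2025) use action priorities with a tolerance, and a reduction from bandits, for replicable RL. Our action probabilities are a form of inverse gap weighting (Abe and Long, 1999). Pairing a non-expansive backup with a stochastic policy that realizes it follows Asadi and Littman (2017). Our use of Ramsey's theorem follows Naor and Stockmeyer (1995).

## 4. Negative Transfer under the Pessimism Principle

### 4.1 A Better Proxy Can Give a Worse Policy

**Example 4.1.** Let $\Gamma\le2/5$. There is one state with reward $1$ and an absorbing sink with reward $0$. A kernel is the pair $(q_0,q_1)$ of probabilities with which two actions exit to the sink. Take
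$$P_0=(0,\Gamma),\qquad P_1=(\Gamma,3\Gamma/2),\qquad P_2=(\Gamma,0).$$
Both sources are at distance exactly $\Gamma$ from the target $P_0$.

The robust operator adds $\Gamma$ to each exit probability. Given $P_1$ alone, MDTL-Avg and MDTL-Max therefore choose action $0$ and earn $H$. Given both sources, they choose action $1$ and earn $H/(1+\gamma\Gamma H)$. Intersecting the two uncertainty sets leads to the same choice. When $\Gamma H$ is large, almost the whole return is lost.

Without monotonicity, the optimal gap is $\Theta(\min\{H,\Gamma H^2\})$. The proxy of MDTL-Max is within $2\Gamma H^2$ of the target value, so its gap is at most $2\Gamma H^2$ (Zhang et al., 2025, Lemma 4.1). Conversely, given the single source $(\Gamma,\Gamma)$, any policy earns at most $H/(1+\gamma\Gamma H/2)$ in one of the targets $(0,\Gamma)$ and $(\Gamma,0)$.

### 4.2 A Barrier for Deterministic Policies

**Theorem 4.2.** *For each integer $0\le h\le H$, there is a reward function on $S=2+A+\dots+A^h$ states for which every monotone rule with deterministic outputs satisfies*
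$$\operatorname{Gap}(\Pi)\ge\tfrac1{64}\min\{H,\ SA\Gamma H^2\}.$$
*This holds even if monotonicity and the gap are measured only at one initial state.*

The proof is in Appendix A.

**Remark 4.3.** The theorem applies to the greedy policy of every proxy. For $A=2$ and $h=\lfloor H\rfloor$, the gap is $\Omega(H)$ even when all sources are within $2^{-H}$ of the target.

## 5. Avoiding Negative Transfer: A Distributed Algorithm

Let $b=\lceil\log_2A\rceil$ and $\tau=4b\Gamma H^3$. By duplicating actions, we may identify the action space with $\{0,1\}^b$. We extend any Q-table to shorter bit strings $z$ by
$$Q(s,z)=\max\{Q(s,z0),\ Q(s,z1)-\tau\},\tag{1}$$
and write $v_Q=Q(\cdot,\emptyset)$. Thus bit $0$ is a default, and each departure from it is charged $\tau$.

**Algorithm 1: MDTL-Mono**

1. Initialize the tables $L\equiv0$ and $U\equiv H$.
2. Repeat $\lceil H\ln(1/\Gamma)\rceil$ times:
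   - *Local update.* Source $k$ computes $L_k=r+\gamma\sigma_k(v_L)$ and $U_k=r-\gamma\sigma_k(-v_U)$.
   - *Aggregation.* The server sets $L=\max_kL_k$ and $U=\min_kU_k$.
3. At state $s$, draw the action one bit at a time. After the prefix $z$, the next bit is $1$ with probability
$$p(s,z)=1-\frac{\tau}{\max\{\tau,\ L(s,z1)-U(s,z0)\}}.$$

The table $L$ is computed by MDTL-Max with penalized actions, and $U$ is its optimistic counterpart.

**Theorem 5.1.** *MDTL-Mono is monotone, and its gap is at most $8b^2\Gamma H^4$. Its output $\pi$ also satisfies $V^\pi_{P_0}\ge v_L-\tau$ for every compatible target $P_0$.*

The proof is in Appendix B.

**Remark 5.2.** The probability $p$ makes the policy actually pay the charge in (1), up to $O(\Gamma H^2)$ per bit. Its true values then stay within $\tau$ of a table that does not depend on the sources. A certified lead larger than $\tau$ can therefore never be reversed by adding sources.

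## 6. The Price of Avoiding Negative Transfer

One extra factor of $H$ is already forced by two sources.

**Proposition 6.1.** *There is a reward function on $2^{\lfloor H\rfloor+1}$ states for which every monotone rule has gap at least $\min\{H,\Gamma H^3\}/384$. Only source sets of size at most two are needed.*

The second factor is also unavoidable.

**Theorem 6.2 (Main result).** *Let $H\ge300$ and $\Gamma\le H^{-6}$. There is a finite state space and a reward function for which every monotone rule has gap at least $10^{-8}\Gamma H^4$. Hence*
$$10^{-8}\,\Gamma H^4\ \le\ \mathcal G(\Gamma,H,A)\ \le\ 8\lceil\log_2A\rceil^2\,\Gamma H^4 .$$

Both proofs are in Appendix C. Informally, the exponent arises as follows.

- Each action value is uncertain by about $\Gamma H^2$.
- A monotone rule must act on the cautious end of this range at every step. Its value can therefore still rise by about $\Gamma H^3$ when sources are added.
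- An earlier state cannot commit to an action whose lead is smaller than this possible rise. Giving up $\Gamma H^3$ at each of $H$ steps costs $\Gamma H^4$.

The difficulty is that a general rule may offset a harmful change at one state by helpful changes elsewhere. The proof first shows that such coordination cannot persist on all large state spaces.

## 7. Additional Discussion

**Scope.** Section 6 uses stationary policies and compares values at every state, as Zhang et al. (2025) do. We do not know whether history-dependent policies, or a single initial state, allow a smaller exponent. Theorem 5.1 assumes exact local operators.

**Remaining gaps.** The instance in Theorem 6.2 has extremely many states and sources. It rules out better bounds that are independent of $S$, but leaves room for bounds that depend mildly on $S$. The factor $\log^2A$ and the exact order for $H^{-6}<\Gamma<H^{-2}$ remain open.

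## 8. Conclusion

The monotonicity of a pessimistic proxy can be upgraded to monotonicity of the true target value, with the same kind of communication. With stochastic policies and a fixed number of actions, the best possible gap is of order $\Gamma H^4$ for small $\Gamma$. With deterministic policies, it can grow linearly in the size of the Q-table.

## A. Theoretical Proofs for Deterministic Policies

### A.1 A Construction Used in All Lower Bounds

There is an absorbing sink with reward $0$. A *leaf* is a state with reward $1$ at which an action exits to the sink with some probability $q$ and otherwise stays. All other states have reward $0$.

Repeating the action has value $y\in[H/2,H]$ when
$$q=q(y)=\gamma^{-1}(1/y-1/H)\in[0,1].$$
Since $|q'(y)|\le8/H^2$, two values that differ by at most
$$\omega:=\Gamma H^2/8$$
give transitions within total variation $\Gamma$. We also use that $\gamma^h\ge1/4$ for $h\le H$.

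### A.2 Proof of Theorem 4.2

We use Sperner's lemma. Suppose each vertex $z$ of a triangulation of the probability simplex in $\mathbb R^N$ has a label $i$ with $z_i>0$. Then some cell carries all $N$ labels.

Take a complete $A$-ary tree of depth $h$, in which actions select children and the bottom nodes are leaves. There are $N=A^{h+1}\ge SA/2$ leaf–action pairs, which we call arms. A kernel is specified by the vector $y\in[H/2,H]^N$ of arm values. A deterministic policy selects one arm $i$ and has value $\gamma^hy_i$ at the root.

Let $\kappa=\min\{\omega,H/8\}$. Suppose that the gap at the root is less than $\gamma^hH/4$. For $z$ in the simplex, put
$$y(z)=\frac{5H}8\mathbf 1+\frac H4\frac{z}{\|z\|_\infty}.$$
Triangulate so finely that $y$ varies by at most $\kappa/2$, in sup norm, on each cell. For each face $\alpha$, give the rule the sources $y(z)$ with $z$ a vertex of $\alpha$. Label the barycenter of $\alpha$ by the selected arm.

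If coordinate $i$ of this barycenter is zero, then arm $i$ is $H/4$ below the best arm in each of these sources. Each source is itself a compatible target, so the label is not $i$.

Sperner's lemma, applied to the barycentric subdivision, now gives faces $\alpha_1\subset\dots\subset\alpha_N$ with distinct labels $i_1,\dots,i_N$. Let $y$ be the source at the vertex $\alpha_1$. Every vector within $\kappa/2$ of $y$ is compatible with all $N$ source sets.

Raise arm $i_j$ by $\kappa/2$ and lower arm $i_{j+1}$ by $\kappa/2$. Monotonicity in this target gives $y_{i_{j+1}}\ge y_{i_j}+\kappa$. Summing over $j$ gives $y_{i_N}\ge y_{i_1}+(N-1)\kappa$.

Finally, lower arm $i_1$ and raise arm $i_N$ by $\kappa/2$ each. In this target, the output for $\alpha_1$ loses at least $\gamma^hN\kappa$. The gap is therefore always at least
$$\gamma^h\min\{H/4,N\kappa\}=\gamma^h\min\{H/4,N\omega\}\ge\tfrac1{64}\min\{H,SA\Gamma H^2\}.\qquad\blacksquare$$

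## B. Theoretical Proof for Theorem 5.1

Fix a compatible target $P_0$, and let $w=2\Gamma H^2$.

**The tables.** The map $Q\mapsto v_Q$ is monotone and non-expansive. It sends $[0,H]$-valued tables to $[0,H]$-valued vectors, because the all-zero action is not charged. Hence $F=r+\gamma P_0v_F$ has a unique solution, with entries in $[0,H]$. This table does not depend on the sources.

Each source's ball contains $P_0$ and has diameter at most $2\Gamma$. So, for $[0,H]$-valued $v$,
$$P_0v-2\Gamma H\le\sigma_k(v)\le P_0v\le-\sigma_k(-v)\le P_0v+2\Gamma H.$$
By induction, $0\le L\le F\le U\le H$ in every round. After $n$ rounds, both tables are within $\gamma^nH+2\gamma\Gamma H^2$ of $F$. At termination this is at most $\Gamma H+2\gamma\Gamma H^2\le w$. Thus
$$F-w\le L\le F\le U\le F+w.\tag{2}$$
Induction over rounds also shows that adding sources can only increase $L$ and decrease $U$. All these inequalities extend to prefixes through (1).

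**The true values.** For a proper prefix $z$, put
$$g=L(s,z1)-U(s,z0),\qquad d=F(s,z1)-F(s,z0),\qquad p=p(s,z).$$
By (2), $g\le d\le g+2w$. Define the deficit
$$e(s,z)=F(s,z)-(1-p)F(s,z0)-pF(s,z1)=(d-\tau)_+-pd .$$
If $g\le\tau$, then $e=(d-\tau)_+$. If $g>\tau$, then $e=\tau(d-g)/g$. In both cases $0\le e\le2w$.

Let $G(s,z)$ be the expectation of $Q^\pi_{P_0}(s,a)$ when the drawing of $a$ is continued from $z$. In particular, $G(\cdot,\emptyset)=V^\pi_{P_0}$. The difference $E=F-G$ satisfies
$$E(s,z)=e(s,z)+(1-p)E(s,z0)+pE(s,z1)$$
at proper prefixes, and $E(s,a)=\gamma\langle P_0(\cdot|s,a),E(\cdot,\emptyset)\rangle$ at actions. So $E$ is an expected discounted sum of deficits, with at most $b$ of them per time step. Therefore
$$0\le F-G\le2wbH=\tau.\tag{3}$$

**The gap.** The vector $v_F$ is the optimal value of $P_0$ after each reward is reduced by at most $b\tau$. By (3),
$$V^*_{P_0}-V^\pi_{P_0}\le b\tau H+\tau\le8b^2\Gamma H^4.$$
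Equations (2) and (3) also give $V^\pi_{P_0}\ge v_L-\tau$.

**Monotonicity.** Use primes for a larger source set that is still compatible with $P_0$. Then $g'\ge g$, so $p'\ge p$. Wherever $p'>p$, we have $d\ge g'>\tau$, and (3) gives $G(s,z1)>G(s,z0)$. Hence, at every proper prefix,
$$(1-p')G(s,z0)+p'G(s,z1)\ge G(s,z).$$
Applying this bit by bit yields $\sum_a\pi'(a|s)Q^\pi_{P_0}(s,a)\ge V^\pi_{P_0}(s)$ for every $s$. Iterating the Bellman operator of $\pi'$ gives $V^{\pi'}_{P_0}\ge V^\pi_{P_0}$. $\blacksquare$

## C. Theoretical Proofs for Stochastic Policies

In this appendix all actions at a leaf are identical. Each internal state has two *branches*: one action selects branch $1$ and all other actions select branch $0$. We identify a policy with its branch probabilities.

### C.1 Proof of Proposition 6.1

Take a binary tree of depth $h=\lfloor H\rfloor$, and let $\kappa=\min\{\omega/3,1/8\}$. Identify a vector $y$ with the kernel whose leaf values are $3H/4+y$.

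Let $\pi^\circ$ be the output on the single source $0$. At each internal node $u$, choose a branch $a_u$ with $\pi^\circ(a_u|u)\le1/2$. For each leaf $i$, set
$$y_i=\kappa\sum_{u\text{ above }i}\Big(\mathbf 1\{\text{the path to }i\text{ takes }a_u\}-\pi^\circ(a_u|u)\Big).$$
Under $\pi^\circ$ the summands are martingale differences. So the expectation of $y$ from the root is $0$, and at each node $u$ branch $a_u$ leads by exactly $\kappa$. The best leaf has $y_i\ge h\kappa/2$. All leaf values used below lie in $[H/2,H]$, since $(h+2)\kappa\le H/4$.

We claim that the output on $\{ty\}$ is $\pi^\circ$ for $t=0,1/h,\dots,1$. Let $t'=t+1/h$, and consider two nested nonempty subsets of $\{ty,t'y\}$. Suppose that one has output $\pi^\circ$ and the other does not. Let $u$ be a deepest node at which the outputs differ.

Form two targets from $ty$ by adding $\pm2\kappa$ to the leaves under branch $a_u$ of $u$. Both are within $3\kappa\le\omega$ of both sources. The lead of $a_u$ is $t\kappa\pm2\kappa$, which takes both signs. Each output is thus strictly better at $u$ in one compatible target, contradicting monotonicity.

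So $\pi^\circ$ passes from $\{ty\}$ to $\{ty,t'y\}$, and then to $\{t'y\}$. This proves the claim. With source and target $y$, the gap is at least
$$\gamma^hh\kappa/2\ge H\kappa/16\ge\min\{H,\Gamma H^3\}/384.\qquad\blacksquare$$

### C.2 Construction for Theorem 6.2

**Parameters.** Set
$$T=\lfloor H/300\rfloor,\quad \ell=300T,\quad W=500T^4,\quad J=\ell(T+W)+1,\quad \delta=\omega/3.$$
Fix a distribution $\nu$ on $\{1,\dots,T\}$ with rational weights such that
$$\nu(T)\ge\frac12,\qquad \nu(j)\ge\frac1{5\sqrt{jT}}\quad(j<T).$$
This is possible because the lower bounds for $j<T$ sum to less than $2/5$. Choose an integer $m\ge\max\{1/\Gamma,8J\}$ for which every $m\nu(j)/W$ is an integer.

A leaf at *level* $y\in[-2,J+2]$ has value $H/2+\delta(y+2)$. This lies in $[H/2,H]$, since $J+4\le H^5$ and $\Gamma\le H^{-6}$. Levels that differ by at most $3$ give transitions within total variation $\Gamma$.

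**States.** The model $M_n$ consists of the sink and all subsets of $\{1,\dots,n\}$ of size $(2m)^h$, for $0\le h\le\ell$. We call $h$ the height. The singletons are the leaves.

A state of positive height is cut, in increasing order, into $2m$ equal blocks, called its children. Branch $0$ moves to a uniformly random child among the first $m$, and branch $1$ does the same for the last $m$. Let $P_y$ be the kernel with leaf levels $y$. The value of a state of height $h$ is affine in the expected level of the leaf reached, with slope $\gamma^h\delta\ge\delta/4$.

**Sources.** Let $\Sigma$ consist of the subsets $\{j\}$ and $\{j,j+1\}$ of $\{0,\dots,J\}$. Any two elements of $\Sigma$ are joined by a sequence of inclusions and reverse inclusions.

A *configuration* $c\in\Sigma^n$ stands for the source set $\{P_y:y\in\prod_ic_i\}$. Write $x(c)=(\min c_i)_i$. Coordinatewise inclusion $c\subseteq c'$ gives inclusion of the source sets.

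**Targets.** A *test target for $c$* is a kernel $P_y$ with $\|y-x(c)\|_\infty\le2$. We also allow one modification: at one state, the probability $1/m$ of one child may be moved to another child of the same branch. Test targets for $c$ are compatible with every $c'\supseteq c$.

**Tables.** A *table* gives a probability $p(u,c)$ of branch $1$ for each internal state $u$ and configuration $c$. It is *admissible* if the following hold.

- **(A1)** If $c\subseteq c'$, then $p(\cdot,c')$ is at least as good as $p(\cdot,c)$, at every state and in every test target for $c$.
- **(A2)** In $P_{x(c)}$, the expected level reached by $p(\cdot,c)$ from any internal state is within $T^2$ of the best possible.

A monotone rule with gap at most $\delta T^2/4$ yields an admissible table. Since $T\ge H/600$, we have $\delta T^2/4\ge10^{-8}\Gamma H^4$. It therefore suffices to show that some $M_n$ has no admissible table. **Assume, for contradiction, that every $M_n$ has one.**

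Admissible tables on a fixed $M_n$ form a compact set. They can also be restricted. For a set $I$ of leaves, the states contained in $I$, together with the sink, form a copy of $M_{|I|}$. Fixing the configuration outside $I$ gives an admissible table on that copy.

### C.3 Removing Coordination between States

**Lemma C.1.** *For $n=(2m)^\ell$, there is an admissible table of the form $p(u,c)=p_h(c|_u)$, where $h$ is the height of $u$.*

*Proof.* We first show that for every $n_0\ge(2m)^\ell$, some admissible table on $M_{n_0}$ is *local*, meaning that $p(u,c)$ depends only on $u$ and $c|_u$.

Take an admissible table on $M_n$ with $n$ large. Let $\phi(u,c)\in[0,J]$ be the expected level reached from $u$ by $p(\cdot,c)$ in $P_{x(c)}$. Suppose that $c\subseteq c'$ agree on $u$. Apply (A1) after adding $\pm1$ to the levels under branch $1$ of $u$. This gives
$$|p(u,c')-p(u,c)|\le\phi(u,c')-\phi(u,c).\tag{4}$$

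Choose a uniformly random set $I$ of $n_0$ leaves, and a uniformly random configuration outside $I$. For the restricted table, let $Z$ be the sum of $|p(u,c')-p(u,c)|$ over all $i\in I$, all internal states $u\subseteq I\setminus\{i\}$, and all pairs $c\subseteq c'$ that differ only at $i$. The number of terms does not depend on $n$. We show that $\mathbb EZ\to0$.

Choosing $I$ and then a uniform $i\in I$ is the same as choosing a uniform set $I'$ of size $n_0-1$ and then a uniform $i\notin I'$. Fix $I'$, a state $u\subseteq I'$, and the configuration on $I'$. Then $\phi(u,c)$ is a function $f$ of the coordinates outside $I'$, which we take to be independent and uniform. Put
$$f_i(\beta)=\mathbb E[f\mid c_i=\beta]-\mathbb Ef .$$
The variables $f_i(c_i)$ are projections of $f$ onto mutually orthogonal subspaces. Hence $\sum_i\mathbb Ef_i(c_i)^2\le J^2$. By Cauchy–Schwarz, for each $\beta\in\Sigma$,
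$$\frac1{n-n_0+1}\sum_{i\notin I'}|f_i(\beta)|\le J\sqrt{\frac{|\Sigma|}{n-n_0+1}} .$$
By (4), the term that changes $c_i$ from $\beta$ to $\beta'$ has expectation at most $f_i(\beta')-f_i(\beta)$. Averaging over $i$ and summing the terms gives $\mathbb EZ\to0$.

Choose restrictions with $Z\to0$ and pass to a convergent subsequence. The limit is admissible and has $Z=0$. Since $\Sigma$ is connected by inclusions, the limit is local.

It remains to make the dependence the same at all states of a given height. Ramsey's theorem states that if the $k$-element subsets of a sufficiently large set are colored with a fixed number of colors, then some subset of any prescribed size has all its $k$-element subsets of one color.

In a local table, color each state of height $h$ by its function $c|_u\mapsto p(u,c)$, rounded to accuracy $\varepsilon$. Take $n_0$ large and apply Ramsey's theorem once for each height. This gives $(2m)^\ell$ leaves on which states of equal height have equal color. Restrict to these leaves, let $\varepsilon\to0$, and use compactness again. $\blacksquare$

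### C.4 Constraints at a Single State

Fix the table of Lemma C.1. From now on, a configuration refers only to the leaves of one state. Let $v(c)\in[0,J]$ be the expected level that the table reaches from that state in $P_{x(c)}$.

Fix a positive height, and write $p(c)$ for the probability of branch $1$ there. Let $Q_a(c)$ be the average of $v$ over the children in branch $a$, and let $\Delta(c)=Q_1(c)-Q_0(c)$. Changing the configuration of one child changes $\Delta$ by at most $J/m\le1/8$.

**Lemma C.2.** *After possibly exchanging the names of the two branches at this height, the following hold for all $c\subseteq c'$.*

1. *If $\Delta(c)\ge0$ and $\Delta(c')\ge0$, then $p(c')\ge p(c)$.*
2. *If $\Delta(c)\ge0$ and $\Delta(c')\le3/2$, then $p(c)\le1/2$.*

*Proof.* First suppose that $c\subseteq c'$ differ within only one child. Use the test targets that move this child's probability to a sibling and add $\pm2$ to the levels under branch $1$. The changed child is never reached, and the policy below every other child is unchanged. So (A1) gives
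$$(p(c')-p(c))(\Delta(c)\pm2+e)\ge0$$
for some $|e|\le1/8$. Consequently,
$$\Delta(c)>-\tfrac{15}8\ \Rightarrow\ p(c')\ge p(c),\qquad \Delta(c)<\tfrac{15}8\ \Rightarrow\ p(c')\le p(c).\tag{5}$$

Next we show that $p$ is constant on $\{|\Delta|\le3/2\}$. To pass between two such configurations, replace the children one at a time. Each replacement adds a fixed increment, of size at most $1/8$, to $\Delta$.

When $\Delta\ge0$, use a nonpositive increment if one remains. When $\Delta<0$, use a nonnegative one if one remains. Otherwise all remaining increments have the same sign, and $\Delta$ moves monotonically to its final value. This order keeps $|\Delta|\le3/2$ after each replacement.

Each replacement can be carried out by inclusions and reverse inclusions inside one child. During these steps $|\Delta|\le13/8$, so (5) shows that $p$ does not change.

Name the branches so that this constant value of $p$ is at most $1/2$. Statement (5) is unaffected by the renaming.

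For part 1, pass from $c$ to $c'$ one child at a time, using the nonnegative increments first. Then $\Delta\ge0$ throughout, and (5) applies at each step.

For part 2, pass from $c$ toward $c'$ one child at a time. Stop at the first configuration $c''$ with $\Delta(c'')\le3/2$. Then $\Delta(c'')\ge0$, so part 1 gives $p(c)\le p(c'')\le1/2$. $\blacksquare$

### C.5 Proof of Theorem 6.2

Name the branches at every height as in Lemma C.2. Let $v^*(x)$ be the best expected level when the leaf levels are $x$. Adding a scalar to a vector means adding it to every coordinate, so $v^*(x+t)=v^*(x)+t$. By (A2),
$$R(c):=v^*(x(c))-v(c)\in[0,T^2].$$

For an integer vector $x$, let $\{x\}$ be the configuration with coordinates $\{x_i\}$, and let $[x]$ have coordinates $\{x_i,x_i+1\}$. Both satisfy $x(c)=x$. By (A1), $R(\{x\})\ge R([x])$.

**The hard levels.** We define a random level vector $X_h$ for a state of height $h$, with all probabilities multiples of $1/m$. Let $X_0=0$.

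Given the law of $X_h$, take a list $Y$ of $m$ vectors with exactly that empirical law. Let $Z_j$ place $Y$ on the children of branch $0$ and $Y+j$ on the children of branch $1$. Set
$$X_{h+1}=Z_j+i,$$
where $j\sim\nu$ and $i$ is independent and uniform on $\{0,\dots,W-1\}$. The entries of $X_h$ lie in $[0,h(T+W)]$.

For integers $0\le t\le t_h:=(\ell-h)(T+W)$, define
$$\rho_h(t)=\mathbb E R(\{X_h+t\}),\qquad \rho_h^+(t)=\mathbb E R([X_h+t]),\qquad D_h(t)=\rho_h(t)-\rho_h^+(t)\ge0.$$
Thus $\rho_h$ is the loss with one source, and $D_h$ is the gain from adding sources.

If $t$ changes by at most $T$, then each of $\rho_h(t)$ and $\rho_h^+(t)$ changes by at most
$$\eta:=T^3/W=1/(500T).$$
For $h\ge1$, this holds because the uniform shift makes the two laws differ by at most $T/W$ in total variation. For $h=0$, both functions vanish.

**The potential.** Let $\psi(D)=\sqrt{T\min\{D+1,2T\}}$. On $[0,\infty)$, this function is concave and nondecreasing, with slope at most $\sqrt T/2$. We prove by induction that
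$$\rho_h(t)/T+\psi(D_h(t))\ge h/100\qquad(0\le t\le t_h).\tag{6}$$
At $h=\ell$, the right side is $3T$, while the left side is at most $(1+\sqrt2)T$. So (6) gives the required contradiction. The case $h=0$ is immediate.

**One more height.** Fix $h<\ell$ and $0\le t\le t_h-T$. Write $\rho=\rho_h(t)$ and $D=D_h(t)$. For $1\le j\le T$, let
$$c_j=\{Z_j+t\},\qquad c_j^+=[Z_j+t],\qquad \alpha_j=p(c_j),\qquad \alpha_j^+=p(c_j^+).$$
With $q=\mathbb Ev^*(X_h)+t$, we have
$$Q_0(c_j)=q-\rho_h(t),\qquad Q_1(c_j)=q+j-\rho_h(t+j),\qquad v^*(Z_j+t)=q+j.$$
The same formulas hold for $c_j^+$, with $\rho_h^+$ in place of $\rho_h$. Hence $\Delta(c_j)$ and $\Delta(c_j^+)$ are within $\eta$ of $j$, and
$$\big|R(c_j)-\rho-j(1-\alpha_j)\big|\le\eta,\qquad \big|R(c_j^+)-(\rho-D)-j(1-\alpha_j^+)\big|\le\eta.\tag{7}$$

Both $c_j$ and $c_{j+1}$ are contained in $c_j^+$. So Lemma C.2(1) gives
$$\alpha_j^+\ge\alpha_j\quad(j\le T),\qquad \alpha_j^+\ge\alpha_{j+1}\quad(j<T).\tag{8}$$

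Now consider the configuration that equals $c_j^+$ on branch $0$ and $c_j$ on branch $1$. It contains $c_j$ and has $\Delta\le j-D+\eta$. So Lemma C.2(2) gives
$$\alpha_j\le1/2\qquad\text{whenever }j\le D+1.\tag{9}$$

Let $\tilde\rho=\sum_j\nu(j)R(c_j)$ and $\tilde D=\sum_j\nu(j)\big(R(c_j)-R(c_j^+)\big)\ge0$. By (7),
$$\tilde\rho\ge\rho+\frac T2(1-\alpha_T)-\eta,\qquad \tilde D\ge D+\sum_jj\nu(j)(\alpha_j^+-\alpha_j)-2\eta.\tag{10}$$
Every summand is nonnegative by (8). The error terms in (10) lower the potential by at most $\eta/T+\eta\sqrt T\le1/250$. There are two cases.

*Case 1: $\alpha_T\le3/4$.* The first inequality in (10) adds at least $1/8$ to the potential.

*Case 2: $\alpha_T>3/4$.* By (9), $D+1<T$. Put $j_0=\lfloor D\rfloor+1$. Then $(D+1)/2\le j_0<T$ and $\alpha_{j_0}\le1/2$. By (8) and the choice of $\nu$,
$$\sum_{j=j_0}^{T-1}j\nu(j)(\alpha_j^+-\alpha_j)\ \ge\ \frac15\sqrt{\frac{j_0}T}\,(\alpha_T-\alpha_{j_0})\ \ge\ g:=\frac1{30}\sqrt{\frac{D+1}T}.$$
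Since $g\le1/30$ and $D+1+g\le2T$, this adds at least
$$\psi(D+g)-\psi(D)=\frac{g\sqrt T}{\sqrt{D+1+g}+\sqrt{D+1}}\ge\frac1{70}$$
to the potential.

As $1/70-1/250>1/100$, both cases give
$$\tilde\rho/T+\psi(\tilde D)\ge\rho/T+\psi(D)+1/100\ge(h+1)/100.$$

Finally, let $0\le t'\le t_{h+1}$. The pair $(\rho_{h+1}(t'),D_{h+1}(t'))$ is the average of $(\tilde\rho,\tilde D)$ over $t=t',\dots,t'+W-1$. All these values of $t$ are at most $t_h-T$. Concavity of $\psi$ therefore gives (6) at height $h+1$.

This completes the induction, so some $M_n$ has no admissible table. The lower bound in Theorem 6.2 follows, and the upper bound is Theorem 5.1. $\blacksquare$
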